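# Minimax Interpolation of Smooth Random Fields: the Constant Is Unbounded in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Krymova computed the minimax error of grid interpolation for $m$-smooth stationary processes on the line. It equals $1/2$ in units of the worst-case error of a cut-off at the Nyquist frequency, whatever $m$ is. We show that for isotropic smoothness classes on the $d$-dimensional torus, $d\ge2$, no bound uniform in $m$ exists. For all sufficiently large $m$, and all sample sizes sufficiently large in terms of $m$ and $d$, the corresponding constant is at least $(\log m)^{1/100}$. The nodes may be arbitrary, random and sequentially chosen, and the interpolation may be nonlinear. The same bound holds for Sobolev balls. The asymptotic constant is $O(m^2)$, and its exact growth remains open.

---

We study the recovery of a real random field $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ from the values

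$$Y_k=f(X_k),\qquad k=1,\dots,n .$$

An *interpolation* $\tilde f$ consists of a measurable rule for choosing at most $n$ nodes and a measurable map from the data to $L_2(\mathbb T^d)$. Both may be randomized, and each node may depend on the earlier observations. The risk is $\mathbf E\|f-\tilde f\|^2$, with the $L_2$ norm.

For processes on the line with $\mathbf E[f^{(m)}(x)]^2\le L$, observed on a grid of step $h$, Golubev and Krymova found the minimax error

$$\frac L2\Big(\frac h\pi\Big)^{2m}=\frac12\,L(2\pi N)^{-2m},\qquad N=\frac1{2h}.$$

The factor $L(2\pi N)^{-2m}$ is the largest possible energy above the Nyquist frequency $N$. Thus aliasing costs at most a constant factor, however smooth the process is. Zaytsev and Burnaev extended the formula to rectangular grids in $\mathbb R^d$ for $m=1$.

- *Golubev, Yu.* (joint work with E. Krymova). Minimax interpolation of smooth random processes. S.A.P.S.-X, Le Mans, 2015.
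- *Golubev, G. K., Krymova, E. A.* On interpolation of smooth processes and functions. Problems Inform. Transmission. 2013. Vol. 49. P. 127–148.
- *Zaytsev, A., Burnaev, E.* Minimax error of interpolation and optimal design of experiments for variable fidelity data. arXiv:1610.06731.

In dimension $d$ the Nyquist frequency becomes the radius $N$ of a ball of volume $n$:

$$v_dN^d=n,$$

where $v_d$ is the volume of the unit ball. Knowledge of the $n$ lowest Fourier coefficients guarantees the error $(1+o(1))L(2\pi N)^{-2m}$. We ask whether $n$ well chosen point values attain this error up to a factor independent of $m$.

## Minimax Interpolation

For real $m>d/2$, let $\mathcal F_m(L)$ be the class of centered stationary Gaussian fields on $\mathbb T^d$ with

$$\sum_{k\in\mathbb Z^d}|2\pi k|^{2m}\,\mathbf E|\hat f(k)|^2\le L .$$

Here $|\cdot|$ is the Euclidean norm. Define the normalized minimax error

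$$\kappa_n[\mathcal F_m(L)]=\frac{(2\pi N)^{2m}}{L}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F_m(L)}\mathbf E\|f-\tilde f\|^2 .$$

**Theorem 1.**

(i) *If $d=1$, then $\kappa_n[\mathcal F_m(L)]\le2$ for all $m>1/2$ and all $n$. For every $d$ and $m>d/2$,*

$$\limsup_{n\to\infty}\kappa_n[\mathcal F_m(L)]\le \mathrm e^2\big[1+(1+4m/d)^2\big].$$

(ii) *If $d\ge2$, then for all $m\ge m_0(d)$ and $n\ge n_0(m,d)$,*

$$\kappa_n[\mathcal F_m(L)]\ge(\log m)^{1/100}.$$

Part (ii) is the main result. We have not optimized its exponent or the threshold $m_0$.

Part (i) follows from known tools. It shows that the best designs lose at most a power of $m$, whereas the cubic grid loses an exponential factor. Indeed, let $n=h^{-d}$ with $1/h$ even. Any shift of the grid reveals only one linear combination of the two coefficients of $\zeta_1\cos(\pi x_1/h)+\zeta_2\sin(\pi x_1/h)$. For $d=2$ this forces a normalized error of at least $\frac12(4/\pi)^m$.

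The closest earlier results concern stable sampling. Ortega-Cerdà and Wan proved that a ball in dimension $d\ge2$ has no Riesz basis of exponentials. Consequently, sampling with a bounded ratio of upper and lower frame bounds needs a density strictly above the critical one. Huang derives such a gap for polynomial spaces, and the last paper below estimates the gap for exponential frames on the ball.

- *Ortega-Cerdà, J.* There are no Riesz bases of exponentials in balls and triangles. arXiv:2609.18426.
- *Wan, Z.* Sets with no Riesz bases of exponentials. arXiv:2609.16674.
- *Huang, X.* Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.
- A linear programming characterization of the density–stability trade-off for exponential frames. arXiv:2612.22017.

These results assume a two-sided inequality for every band-limited function. A small interpolation risk does not supply such an inequality: it is an average, and the nodes may cluster arbitrarily.

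Our geometric idea is that of Ortega-Cerdà and Wan: a sphere overlaps its translates very little, and a ball moving along a circle passes over each point a bounded number of times. We apply it to prediction variances of Fourier coefficients. Their geometric mean must grow by a fixed factor from each scale to the next, and there are about $\log\log m$ scales.

Below, $C$ and $c$ are positive constants depending only on $d$.

## Least Squares Interpolation

**Lemma 1.** *Let $\Omega\subset\mathbb Z^d$ be finite and symmetric. Suppose that nodes $X_j$ and weights $w_j\ge0$, $\sum_jw_j=1$, satisfy, for some $\alpha>0$,*

$$\sum_jw_j|p(X_j)|^2\ge\alpha\|p\|^2\tag{1}$$

*for all trigonometric polynomials $p$ with spectrum in $\Omega$. Let $U$ be uniform on $\mathbb T^d$. Then the weighted least squares fit $\tilde f$ at the nodes $X_j+U$ satisfies*

$$\mathbf E^U\|f-\tilde f\|^2\le(1+\alpha^{-1})\sum_{k\notin\Omega}|\hat f(k)|^2$$

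*for every $f$ with an absolutely convergent Fourier series.*

*Proof.* Let $\Pi$ be the fit at the unshifted nodes and put $e_k(x)=\mathrm e^{2\pi\mathrm ik\cdot x}$. By the orthogonality of the $e_k(U)$,

$$\mathbf E^U\|f-\tilde f\|^2=\mathbf E^U\Big\|\sum_k\hat f(k)e_k(U)(e_k-\Pi e_k)\Big\|^2=\sum_k|\hat f(k)|^2\|e_k-\Pi e_k\|^2 .$$

The terms with $k\in\Omega$ vanish. For $k\notin\Omega$ we have $e_k\perp\Pi e_k$ and

$$\alpha\|\Pi e_k\|^2\le\sum_jw_j|\Pi e_k(X_j)|^2\le\sum_jw_j|e_k(X_j)|^2=1.\qquad\square$$

*Proof of Theorem 1(i).* For $d=1$, take $n$ equidistant nodes with equal weights and $\Omega=\{|k|<n/2\}$. Then $\alpha=1$.

For general $d$ we use Theorem 3.1 of Batson, Spielman and Srivastava. It states that if $\sum_iz_iz_i^\top=I$ in $\mathbb R^M$ and $q>1$, then there are weights $w_i\ge0$, at most $qM$ of them nonzero, with

$$I\le\sum_iw_iz_iz_i^\top\le HI,\qquad H=\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^2 .$$

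Let $\Omega=\{|k|\le\mathrm e^{-1/m}N\}$. Apply this result to the real polynomials with spectrum in $\Omega$, evaluated on a grid that integrates their squares exactly, with $q=n/\#\Omega\to\mathrm e^{d/m}$. Testing on $p=1$ shows that the weights sum to at most $H$. After normalization, (1) holds with $\alpha=1/H$. Since $H\to\coth^2(d/4m)\le(1+4m/d)^2$, Lemma 1 gives the claim. $\square$

This use of sparsification is standard. Chkifa and Dolbeault give randomized bounds of the same kind in general spaces.

- *Batson, J., Spielman, D. A., Srivastava, N.* Twice-Ramanujan sparsifiers. arXiv:0808.0163.
- *Chkifa, A., Dolbeault, M.* Randomized least-squares with minimal oversampling and interpolation in general spaces. SIAM J. Numer. Anal. 2024. Vol. 62.

## Prediction in the Frequency Domain

In this section and the next, $d\ge2$ and $X\subset\mathbb T^d$ is a set of at most $n$ points. We rescale frequencies to $\Gamma=N^{-1}\mathbb Z^d$ and identify a finitely supported $u\in\ell_2(\Gamma)$ with the polynomial $\sum_\omega u(\omega)\mathrm e^{2\pi\mathrm iN\omega\cdot x}$. As $n\to\infty$, a ball of radius $r\le2$ contains $n(r^d+o(1))$ points of $\Gamma$, uniformly in $r$ and in the center. We write $d\theta$ for the uniform probability measure on the unit sphere.

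Let $\mathcal N(z,r)$ be the space of complex polynomials that vanish on $X$ and have frequencies in $\{|\omega-z|\le r\}$. Let $Q(z,r)$ be the orthogonal projection of $\ell_2(\Gamma)$ onto it. This projection increases with the ball. Multiplication by a character preserves zeros, so the shifts $(S_\omega u)(\lambda)=u(\lambda-\omega)$ satisfy

$$S_\omega Q(z,r)S_\omega^*=Q(z+\omega,r),\qquad\omega\in\Gamma.\tag{2}$$

For $\xi\in\mathbb R^d\setminus\{0\}$ put

$$P(\xi)=\{\lambda\in\Gamma:|\xi+\lambda|>|\xi|\}=\{\lambda\in\Gamma:2\lambda\cdot\xi+|\lambda|^2>0\}.$$

For an operator $B$ with $\eta I\le B\le2I$, $\eta>0$, define

$$V(B,\xi)=\min\big\{\langle Bp,p\rangle:\ p(0)=1,\ \operatorname{supp}p\subset\{0\}\cup P(\xi)\big\}.$$

If $B$ is the covariance of the Fourier coefficients, with the origin moved to $\xi$, then $V$ is the error of predicting the coefficient at $\xi$ from all higher frequencies. The minimizer $p$ is unique and satisfies

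$$Bp=0\ \text{ on }P(\xi),\qquad\eta\le\eta\|p\|^2\le V(B,\xi)\le2.\tag{3}$$

The value $V(B,r\theta)$ increases with $B$. It also increases with $r$, because $P(r\theta)$ shrinks.

The next lemma says that the predictor has little mass near the edge of $P(\xi)$, on average over directions. This is where $d\ge2$ is essential.

**Lemma 2.** *Let $\eta,T\in(0,1]$, and let operators $A(\xi)$, $\xi\in\mathbb R^d$, satisfy*

$$0\le A(\xi)\le I,\qquad\|A(\xi)-A(\xi')\|\le2d\,|\xi-\xi'|/T .$$

*Let $p_\xi$ be the minimizer in $V(A(\xi)+\eta I,\xi)$. Then for $1/2\le r\le r'\le2$,*

$$\int\big\|p_{r\theta}\mathbf 1_{P(r\theta)\setminus P(r'\theta)}\big\|^2\,d\theta\le\frac C{\eta^2}\Big(\frac{\sqrt{r'-r}}T\Big)^{c\eta}.$$

*Proof.* Fix orthonormal vectors $\theta_1,\theta_2$ and put $\theta(x)=\theta_1\cos Tx+\theta_2\sin Tx$. It suffices to prove the bound for the integral along $\theta(x)$, $x\in[0,1]$, and then to average over $(\theta_1,\theta_2)$.

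Let $g(x)=p_{r\theta(x)}\mathbf 1_{[0,1]}(x)$ and $g_0(x)=\delta_0\mathbf 1_{[0,1]}(x)$, where $\delta_0$ is the unit vector at $0\in\Gamma$. On $\ell_2(\Gamma)$-valued functions on $\mathbb R$ define

$$(\mathcal K\psi)(x)=\mathbf 1_{[0,1]}(x)\,\mathbf 1_{P(r\theta(x))}\,M(x)\psi(x),\qquad M(x)=I-\tfrac12\big[A(r\theta(x))+\eta I\big].$$

By (3),

$$g=g_0+\mathcal Kg.\tag{4}$$

Let $H^\beta$ be the Sobolev space of such functions, with squared norm $\int(1+\zeta^2)^\beta\|\hat\psi(\zeta)\|^2d\zeta$. On $H^0$ we have $\|\mathcal K\|\le1-\eta/2$.

On $H^{1/4}$ the norm of $\mathcal K$ is at most some $C_0=C_0(d)\ge2$, for the following two reasons.

* The function $M$ is bounded by $1$ and has Lipschitz constant at most $2d$. It is therefore a bounded multiplier, as is seen from the equivalent squared norm
$$\int\|\psi(x)\|^2dx+\iint\frac{\|\psi(x)-\psi(x')\|^2}{|x-x'|^{3/2}}\,dx\,dx'.$$
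* For each $\lambda$, the set $\{x\in[0,1]:\lambda\in P(r\theta(x))\}$ is given by one inequality for a cosine, so it consists of at most two intervals. Indicators of intervals are uniformly bounded multipliers of the scalar space $H^{1/4}(\mathbb R)$ (Strichartz). Summing over $\lambda$ gives the vector bound.

Take $\beta=\eta/(16\log(2C_0))$. Interpolation between $H^0$ and $H^{1/4}$ gives

$$\|\mathcal K\|_{H^\beta\to H^\beta}\le(1-\eta/2)^{1-4\beta}C_0^{4\beta}\le(1-\eta/2)(2C_0)^{4\beta}\le\mathrm e^{-\eta/4}.$$

Since $\|g_0\|_{H^{1/4}}\le C$, the Neumann series for (4) yields $\|g\|_{H^\beta}\le C/\eta$.

For a scalar function $\psi$, a set $E$ of measure at most $1$ and $0<\beta\le1/4$,

$$\int_E|\psi|^2\le C|E|^{2\beta}\|\psi\|_{H^\beta}^2.\tag{5}$$

To see this, split $\psi$ at frequency $1/|E|$. The high-frequency part has $L_2$ norm at most $|E|^\beta\|\psi\|_{H^\beta}$. The low-frequency part is bounded pointwise by $C|E|^{\beta-1/2}\|\psi\|_{H^\beta}$.

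Finally, let $E_\lambda$ be the set of $x\in[0,1]$ with $\lambda\in P(r\theta(x))\setminus P(r'\theta(x))$. On this set

$$\frac{|\lambda|^2}{2r'}\le-\lambda\cdot\theta(x)<\frac{|\lambda|^2}{2r}.$$

If $E_\lambda$ is nonempty, this says that $\cos(Tx-\varphi)\in[b,br'/r)$ for some $\varphi$ and some $b\in(0,1]$. That interval has length at most $2(r'-r)$. Hence $|E_\lambda|\le C\sqrt{r'-r}/T$, uniformly in $\lambda$. Apply (5) to the coordinate $\lambda$ of $g$ with $E=E_\lambda$, and sum over $\lambda$. $\square$

Gaining a little regularity by interpolating a contraction is the device of Meyers.

- *Strichartz, R. S.* Multipliers on fractional Sobolev spaces. J. Math. Mech. 1967. Vol. 16. P. 1031–1060.
- *Meyers, N. G.* An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa. 1963. Vol. 17. P. 189–206.

We now compare the prediction variances

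$$s(t,\eta,\theta)=V\big(Q(-\theta,1+t)+\eta I,\ (1+t)\theta\big)$$

at two scales $t$.

**Lemma 3.** *Let $0<t\le t_*(d)$, $0<\eta\le1$ and $N\ge10\sqrt d/t$. Assume that*

$$\dim\mathcal N(0,r)\le n(r^d-1+t),\qquad1\le r\le2.\tag{6}$$

*Then*

$$\int\frac{s(t,\eta/8,\theta)}{s(t^{1/8},\eta,\theta)}\,d\theta\le0.635+C\eta^{-3}t^{c\eta}.$$

The proof rests on a dimension count. A thin shell on both sides of the unit sphere contains about twice as many frequencies as (6) allows independent polynomials vanishing on $X$.

*Proof.* Put $\tau=100t$, $T=t^{1/3}$ and $Z=\{\xi\in\mathbb R^d:\big||\xi|-1\big|\le\tau\}$. Define

$$K(\xi)=Q(-\xi,1+t+\tau),\qquad A(\xi)=\frac1{v_dT^d}\int_{|z|\le T}Q(z-\xi,1+t+\tau+T)\,dz .$$

Two balls of radius $T$ with centers $\xi,\xi'$ have a symmetric difference of relative volume at most $2d|\xi-\xi'|/T$. So $A$ satisfies the assumptions of Lemma 2.

For $\xi=r\theta\in Z$ and small $t$, inclusion of balls gives

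$$Q(-\theta,1+t)\le K(\xi)\le A(\xi)\le Q(-\theta,1+t^{1/8}).\tag{7}$$

The middle inequality holds for every $\xi\in\mathbb R^d$. Write $V_\xi=V(A(\xi)+\eta I,\xi)$ and let $p_\xi$ be the minimizer. By monotonicity,

$$V_\xi\le s(t^{1/8},\eta,\theta),\qquad\xi=r\theta\in Z.\tag{8}$$

*Step 1: counting.* For almost every $y\in[0,1/N)^d$, the numbers $|\omega+y|$, $\omega\in\Gamma$, are distinct. Fix such a $y$ and put

$$B=A(y)+\eta I,\qquad\phi_\omega=V_{\omega+y}^{-1/2}S_\omega p_{\omega+y}\quad(\omega+y\in Z).$$

The vector $\phi_\omega$ is supported on $\omega$ and on the set $\{\omega':|\omega'+y|>|\omega+y|\}$. By (2) and (3), $B\phi_\omega$ vanishes on the latter set and $\langle B\phi_\omega,\phi_\omega\rangle=1$. So the vectors $B^{1/2}\phi_\omega$ are orthonormal. Since $K(y)\le B$,

$$\sum_{\xi\in(\Gamma+y)\cap Z}\frac{\langle K(\xi)p_\xi,p_\xi\rangle}{V_\xi}=\sum_\omega\langle K(y)\phi_\omega,\phi_\omega\rangle\le\operatorname{tr}\big(B^{-1/2}K(y)B^{-1/2}\big)\le\operatorname{rank}K(y).$$

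As $|y|\le t/10$, this rank is at most $\dim\mathcal N(0,1+101.1t)$. Integrating in $y$ and using (6), we get

$$\frac1{|Z|}\int_Z\frac{\langle K(\xi)p_\xi,p_\xi\rangle}{V_\xi}\,d\xi\le\frac{(1+101.1t)^d-1+t}{(1+100t)^d-(1-100t)^d}\le0.51.\tag{9}$$

The last step holds for small $t$, because the quotient tends to $(101.1d+1)/(200d)\le0.508$.

*Step 2: truncation.* For $\xi=r\theta\in Z$, let $q_\xi$ be the restriction of $p_\xi$ to $P(\xi)\setminus P((1+t)\theta)$. It is zero when $r\ge1+t$. For smaller $r$, Lemma 2 applies with $r'=1+t$ and $\sqrt{r'-r}/T\le Ct^{1/6}$. Hence

$$\frac1{|Z|}\int_Z\|q_\xi\|\,d\xi\le C\eta^{-1}t^{c\eta}.\tag{10}$$

The vector $p_\xi-q_\xi$ is admissible in the definition of $s(t,\eta/8,\theta)$. Both $q_\xi$ and $p_\xi-q_\xi$ have norm at most $\|p_\xi\|$. By (7) and (3),

$$
\begin{aligned}
s(t,\eta/8,\theta)&\le\langle K(\xi)p_\xi,p_\xi\rangle+3\|p_\xi\|\|q_\xi\|+\frac\eta8\|p_\xi\|^2\\
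&\le\langle K(\xi)p_\xi,p_\xi\rangle+5\eta^{-1/2}\|q_\xi\|+\frac{V_\xi}8 .
\end{aligned}
$$

Divide by $V_\xi\ge\eta$ and average over $Z$. Now (8)–(10) give the claim, since $0.51+1/8=0.635$. $\square$

## Minimax Lower Bound

Put

$$a=\frac{\log\log m}{190},\qquad R_-=\mathrm e^{-a/m},\qquad R_+=\mathrm e^{9a/m}.$$

Consider the real stationary Gaussian field with spectrum

$$\mathbf E|\hat f(N\omega)|^2=F(\omega)=\min\{|\omega|^{-2m},\mathrm e^{2a}\}\,\mathbf 1\{|\omega|\le R_+\},\qquad\omega\in\Gamma.\tag{11}$$

Given its values on $X$, the field is Gaussian, with a covariance $\Sigma_X$ that does not depend on these values. To find it, restrict the prior density to the affine subspace determined by the data. After complexification, $\Sigma_X$ acts on $\mathcal N(0,R_+)$, and its inverse on that space has the quadratic form

$$\langle\Sigma_X^{-1}u,u\rangle=\sum_{|\omega|\le R_+}\frac{|u(\omega)|^2}{F(\omega)}.\tag{12}$$

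The error of the best interpolation from $X$ is $\operatorname{tr}\Sigma_X$.

**Lemma 4.** *For $m\ge m_0(d)$, $n\ge n_0(m,d)$ and every set $X$ of at most $n$ points,*

$$\operatorname{tr}\Sigma_X\ge\frac{\mathrm e^{2a}}{22a}\sum_\omega|\omega|^{2m}F(\omega).$$

*Proof.* We take first $m$ large and then $n$ large. None of the thresholds depends on $X$. Write $D=dn/m$. Riemann sums give

$$\sum_\omega|\omega|^{2m}F(\omega)=n\Big(R_+^d-R_-^d+\frac{dR_-^d}{2m+d}+o(1)\Big)\le11aD .$$

So it suffices to rule out

$$\operatorname{tr}\Sigma_X\le\tfrac12\mathrm e^{2a}D.\tag{13}$$

Assume (13) and set

$$J=\lfloor90a\rfloor,\qquad t_j=m^{-8^{-j}/2},\qquad\eta_j=8^{j-J},\qquad\ell_j=\int\log s(t_j,\eta_j,\theta)\,d\theta,\qquad0\le j\le J .$$

*Step 1: polynomials vanishing on $X$.* By (13), at most $D$ eigenvalues of $\Sigma_X$ are at least $\mathrm e^{2a}/2$. The other eigenvectors span a subspace $\mathcal N'\subset\mathcal N(0,R_+)$ of codimension at most $D$. Vanishing on $X$ imposes at most $n$ conditions, so

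$$\dim\mathcal N'\ge n(R_+^d-1+o(1))-D\ge(9a-2)D.\tag{14}$$

Let $Z_*=\{\omega\in\Gamma:R_-<|\omega|\le R_+\}$. We have $1/F=\mathrm e^{-2a}$ for $|\omega|\le R_-$, and $1/F\le\mathrm e^{18a}$ on $Z_*$. For $u\in\mathcal N'$, (12) therefore gives

$$2\mathrm e^{-2a}\|u\|^2\le\mathrm e^{-2a}\|u\|^2+\mathrm e^{18a}\|u\mathbf 1_{Z_*}\|^2,$$

that is,

$$\|u\mathbf 1_{Z_*}\|^2\ge\mathrm e^{-20a}\|u\|^2.\tag{15}$$

In particular $\mathcal N'\cap\mathcal N(0,R_-)=\{0\}$, so $\dim\mathcal N(0,R_-)\le D$. Each additional frequency raises the dimension by at most one. Thus for $1\le r\le2$,

$$\dim\mathcal N(0,r)\le D+n(r^d-R_-^d+o(1))\le n(r^d-1+m^{-1/2}).$$

This proves (6) for every $t=t_j$.

*Step 2: the first scale.* Fix $y\in[0,1/N)^d$ with the numbers $|\omega+y|$ distinct, and put

$$Z_y=\big\{\omega\in\Gamma:\ R_--\sqrt d/N<|\omega+y|\le R_++\sqrt d/N\big\}\supset Z_* .$$

We have $\#Z_y=n(R_+^d-R_-^d+o(1))\le10.001\,aD$. So (14) gives $\dim\mathcal N'\ge0.899\,\#Z_y$.

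Let $G$ be the principal submatrix of $Q(0,R_+)+\eta_0I$ indexed by $Z_y$. With $Q=Q(0,R_+)$, the operators $\mathbf 1_{Z_y}Q\mathbf 1_{Z_y}$ and $Q\mathbf 1_{Z_y}Q$ have the same nonzero eigenvalues. By (15), at least $\dim\mathcal N'$ eigenvalues of $G$ are at least $\mathrm e^{-20a}$. The others are at least $\eta_0$. Since $0.101\log8<0.211$,

$$\log\det G\ge-(20a+0.211J)\,\#Z_y.\tag{16}$$

Order $Z_y$ by decreasing $|\omega+y|$, and expand the determinant as a product of successive Schur complements. Coordinates with $|\omega+y|>R_++\sqrt d/N$ lie outside the support of $Q$ and do not affect the prediction. By (2),

$$\det G=\prod_{\omega\in Z_y}V\big(Q(-\omega,R_+)+\eta_0I,\ \omega+y\big).$$

Let $\theta=(\omega+y)/|\omega+y|$. As $a/m=o(t_0)$, we have $|\omega-\theta|+R_+\le1+t_0$ and $|\omega+y|\le1+t_0$. By monotonicity, the factor indexed by $\omega$ is at most $s(t_0,\eta_0,\theta)$. With (16), this gives

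$$\sum_{\omega\in Z_y}\Big[\log s\Big(t_0,\eta_0,\frac{\omega+y}{|\omega+y|}\Big)+20a+0.211J\Big]\ge0 .$$

Integration in $y$ turns the sum into an integral over a spherical shell. Therefore

$$\ell_0\ge-20a-0.211J.\tag{17}$$

*Step 3: iteration.* Since $90\log8<188$, we have $8^J\le(\log m)^{0.99}$. For $0\le j<J$ it follows that

$$\eta_{j+1}\ge\frac1{\log m},\qquad\log\frac1{t_j}\ge\eta_{j+1}\log\frac1{t_j}\ge(\log m)^{0.01}.$$

So Lemma 3 applies with $t=t_j$ and $\eta=\eta_{j+1}$. Its remainder is at most $C(\log m)^3\exp\{-c(\log m)^{0.01}\}$, which is below $0.005$ for large $m$. By Jensen's inequality,

$$\ell_{j+1}-\ell_j\ge-\log0.64>0.446 .$$

Together with (17), this yields

$$\ell_J\ge0.235J-20a\ge1.15a-1 .$$

But $\ell_J\le\log2$ by (3). This is a contradiction for large $m$. $\square$

*Proof of Theorem 1(ii).* Multiply the spectrum (11) by a constant so that $\sum_\omega|2\pi N\omega|^{2m}F(\omega)=L$. Both sides of Lemma 4 scale in the same way.

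Fix the random seed of an interpolation and condition on the observations one at a time. Each new node is determined by the earlier data, so each step is ordinary Gaussian conditioning. The final conditional law is therefore Gaussian with covariance $\Sigma_X$, where $X$ is the set of nodes actually used. By Lemma 4,

$$\kappa_n[\mathcal F_m(L)]\ge\frac{\mathrm e^{2a}}{22a}=\frac{190}{22}\cdot\frac{(\log m)^{1/95}}{\log\log m}.\tag{18}$$

For large $m$ this exceeds $(\log m)^{1/100}$. $\square$

## Minimax Functional Interpolation

Golubev and Krymova also treat deterministic Sobolev functions observed on a randomly shifted grid. The counterpart here is the periodic ball

$$\mathcal W_m(L)=\Big\{f:\ \sum_k|2\pi k|^{2m}|\hat f(k)|^2\le L\Big\}.$$

Define $\kappa_n[\mathcal W_m(L)]$ as before. The expectation is now over the randomization of the method only.

**Theorem 2.** *Both parts of Theorem 1 hold with $\mathcal W_m(L)$ in place of $\mathcal F_m(L)$, with a possibly larger $m_0(d)$.*

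*Proof.* The proof of (i) applies unchanged. For (ii) we use a Gaussian prior, following Pinsker's method.

Scale (11) so that $\sum_\omega|2\pi N\omega|^{2m}F(\omega)=L/48$. By Markov's inequality, $\mathbf P\{f\notin\mathcal W_m(L)\}\le1/48$. By Lemma 4,

$$\sigma^2:=\inf_X\operatorname{tr}\Sigma_X\ge\frac{\mathrm e^{2a}}{22a}\cdot\frac{L(2\pi N)^{-2m}}{48}.$$

Write $f=\mu+g$, where $\mu$ is the conditional mean given the data and the seed. Conditionally, $g$ is a centered Gaussian vector, so $f^-=\mu-g$ has the same conditional law as $f$. Also $\mathbf E\|g\|^4\le3(\mathbf E\|g\|^2)^2$ conditionally, and the Paley–Zygmund inequality gives $\mathbf P\{\|g\|^2\ge\sigma^2/2\}\ge1/12$. Hence the event

$$\mathcal E=\{f\in\mathcal W_m(L),\ f^-\in\mathcal W_m(L),\ \|g\|^2\ge\sigma^2/2\}$$

has probability at least $1/24$. The maximal risk over $\mathcal W_m(L)$ is at least

$$\tfrac12\mathbf E\big[(\|f-\tilde f\|^2+\|f^--\tilde f\|^2)\mathbf 1_{\mathcal E}\big]\ge\mathbf E\big[\|g\|^2\mathbf 1_{\mathcal E}\big]\ge\frac{\sigma^2}{48}.$$

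So (18) holds for $\mathcal W_m(L)$ with its right side divided by $48^2$, which still exceeds $(\log m)^{1/100}$ for large $m$. $\square$

- *Pinsker, M. S.* Optimal filtration of square-integrable signals in Gaussian noise. Problems Inform. Transmission. 1980. Vol. 16. P. 120–133.

As a consequence, near the critical number of nodes even the one-sided inequality (1) must deteriorate. No separation of the nodes and no upper frame bound are assumed.

**Corollary.** *Let $d\ge2$, $0<\varepsilon\le\varepsilon_0(d)$ and $R\ge R_0(\varepsilon,d)$. Suppose that (1) holds for $\Omega=\{|k|\le R\}$, with at most $(1+\varepsilon)v_dR^d$ nodes and nonnegative weights of sum one. Then*

$$\alpha\le2\mathrm e\,\big(\log(1/\varepsilon)\big)^{-1/100}.$$

*Proof.* Take $m=1/\varepsilon$ and $n=\lfloor(1+\varepsilon)v_dR^d\rfloor$. Then $(N/R)^{2m}\le\mathrm e$. Testing (1) on $p=1$ gives $\alpha\le1$. Theorem 2 and Lemma 1 now yield

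$$(\log m)^{1/100}\le\mathrm e(1+\alpha^{-1})\le2\mathrm e/\alpha.\qquad\square$$

The loss depends on the shape of the class. For the class $\sum_i\|\partial_i^mf\|^2\le L$, the frequency ball tends to a cube as $m\to\infty$. There Lemma 1 with $\alpha=1$ shows that the shifted cubic grid of step $h$, $1/h\in\mathbb N$, has risk at most $2L(h/\pi)^{2m}$ for every integer $m>d/2$. For the isotropic class in dimension $d\ge2$, we do not know whether the true growth of the constant is a power of $m$ or a power of $\log m$.
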